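# Surrogate Gap: The Log-loss Cost of Counting in Partition Trees and Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A Partition Tree estimates a conditional density by assigning a ratio of counts to each cell of a joint covariate–outcome partition and normalizing afterwards. The counts minimize a surrogate that upper-bounds the log-loss. We ask how far the result can be from the best normalized tree with free leaf values. Give that tree $k$ leaves and the count estimator $tk$ leaves. With $d$ continuous covariates and $(\log k)^{2d}\le t\le k$, the worst-case gap is $d\log(\log k/\log t)+O(d\log 2d)$ nats, both for single trees and for forests of any size. For constant $t\ge5^d$ and $d\ge2$, a single tree has a gap of order $\log k$, which a forest reduces to order $\log\log k$. The gap vanishes only when the budget reaches order $k^{d+1}$. The upper bounds hold for every distribution, and the lower bounds hold for every split rule.

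## 1 Introduction

Many histogram estimators of conditional densities first partition the covariates and then fit one outcome histogram per region [2, 3]. They integrate to one by construction. Partitions of the joint space are more flexible and have been studied both empirically [4] and theoretically [5, 6]. The Partition Tree of Angelim and Leite [1] grows such a partition, fills each leaf with a ratio of counts, and normalizes at prediction time. Its training objective is the log-loss before normalization, which is additive over leaves.

This surrogate upper-bounds the normalized log-loss, by Jensen's inequality [1], and the same inequality underlies a recent boosting extension [7]. Counts are also known to be optimal, or nearly so, among *unnormalized* piecewise-constant functions [6, 7]. The deployed predictor, however, is a normalized tree, and counts need not maximize its likelihood. The closest analysis concerns log-linear models. There, Andreas et al. [8] bound the likelihood lost by forcing the normalizer to be nearly constant. Their bounds keep the features fixed and depend on parameter norms, and they pose lower bounds on the loss as an open question. Ma and Collins [9] show that a related surrogate relies on a constant normalizer for consistency. We know of no earlier work on how the loss of a tree depends on its size.

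In this paper, we ask how much log-loss counting gives up, and how many extra leaves recover it. We compare the best count-based tree with $K=tk$ leaves to the best normalized tree with $k$ leaves, and call the worst-case difference the *surrogate gap*. It turns out to be governed by the geometry of orthogonal range searching.

We also treat Partition Forests, with $K$ leaves per tree and no limit on the number of trees. The table summarizes the results for fixed $d$ and $\varepsilon>0$, with $c_d>0$ a constant.

| Leaf budget $K=tk$ | Single tree | Forest |
|---|---|---|
| constant $t\ge5^d$ | $\Theta(\log\log k)$ if $d=1$; $\Theta(\log k)$ if $d\ge2$ | $\Theta(\log\log k)$ |
| $(\log k)^{2d}\le t\le k$ | $d\log\frac{\log k}{\log t}+O(1)$ | $d\log\frac{\log k}{\log t}+O(1)$ |
| $k^{1+\varepsilon}\le K\le c_dk^{d+1}$ | $\Theta(1)$ | $\Theta(1)$ |
| $K\ge k^{d+1}$ | $0$ | $0$ |

## 2 Methodology

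### 2.1 Setting

Let $\mathcal X=\mathbb R^d$, and let $\mathcal Y$ be a finite product of bounded intervals and finite alphabets. Let $\mu$ be the corresponding product of Lebesgue and counting measures. The pair $(X,Y)$ has an arbitrary law $\mathbb P$, which may be an empirical measure. Put $\nu=\mathbb P_X\otimes\mu$.

A *tree* $\pi$ is a partition obtained by recursive one-coordinate splits, using thresholds on real coordinates and subsets on categorical ones. Its leaves are nonempty products $A=A_X\times A_Y$ with $\mu(A_Y)>0$. For a function $h\ge0$, write
$$
s_h(x)=\int h(x,y)\,\mu(dy),\qquad \bar h=h/s_h,\qquad \mathcal L(h)=-\mathbb E\log h(X,Y),
$$
with $0/0=0$. Logarithms are natural, and $k\ge2$ throughout.

### 2.2 Count estimators and normalized trees

The count estimator of [1] is
$$
f_\pi=\frac{\mathbb P(A)}{\mathbb P_X(A_X)\,\mu(A_Y)}\quad\text{on each leaf }A .
$$
A *$K$-leaf forest* $F$ is a finite average of functions $f_\pi$ with $|\pi|\le K$, and it predicts $\bar F$. Since $\mathbb E s_F(X)=1$, Jensen's inequality gives the bound of [1]:
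$$
\mathcal L(\bar F)=\mathcal L(F)+\mathbb E\log s_F(X)\le\mathcal L(F).\tag{1}
$$

Let $\mathcal Q_k$ consist of all $\bar h$ such that $h>0$ is constant on the leaves of a tree with at most $k$ leaves. This is the class over which conditional maximum likelihood would optimize. The surrogate gaps are
$$
\Gamma_{\rm tree}=\sup_{\mathcal Y,\ \mathbb P,\ q\in\mathcal Q_k}\ \inf_{|\pi|\le K}\big[\mathcal L(\bar f_\pi)-\mathcal L(q)\big],
\qquad
\Gamma_{\rm forest}=\sup_{\mathcal Y,\ \mathbb P,\ q\in\mathcal Q_k}\ \inf_{F}\big[\mathcal L(\bar F)-\mathcal L(q)\big],
$$
where $F$ ranges over $K$-leaf forests. Both are nonincreasing in $K$. Taking $q$ to be the true conditional density shows that $0\le\Gamma_{\rm forest}\le\Gamma_{\rm tree}$.

### 2.3 Tree construction

Fix $q=\bar h\in\mathcal Q_k$, with tree $\pi$ and leaf values $h_A$. Give each leaf the weight $w_A=h_A\mu(A_Y)$, so that $s_h=\sum_Aw_A\mathbf 1_{A_X}$. The obstacle for counts is that $s_h$ varies inside a leaf.

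A *refinement* $\pi'$ of $\pi$ adds covariate splits only. Each new leaf $B$ inherits $h_B$ and $w_B$ from the leaf containing it. Define the *overlap*
$$
\omega(\pi')=\sup_x\sum_{B\in\pi':\,x\in B_X}\frac{w_B}{\min_{B_X}s_h}.
$$

**Lemma 2.1.** *For every $\mathbb P$ and every refinement $\pi'$, we have $\mathcal L(f_{\pi'})\le\mathcal L(q)+\log\omega(\pi')$.*

We control the overlap with multi-level range trees [10]. The thresholds of $\pi$ cut each covariate axis into at most $k$ intervals, called *atoms*. Fix an integer $b\ge2$ and put $r=\lceil\log_bk\rceil$. Add thresholds until each axis has $b^r$ atoms, and arrange these in a complete $b$-ary tree. Its nodes are intervals, called *blocks*, with levels from $0$ (atoms) to $r$. The *range refinement* cuts every side of every $A_X$ into the maximal blocks that it contains.

### 2.4 Forest construction

Take $b=2$. For $\ell\in\{0,\dots,r\}^d$, let $\pi_\ell$ cut the $i$th side of every $A_X$ only at the endpoints of its maximal blocks of level $\ell_i$. The *level forest* is the average of the $(r+1)^d$ functions $f_{\pi_\ell}$. Each tree resolves one combination of scales, so it stays small.

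## 3 Surrogate Gap

Throughout, $K=tk$. Our main result determines the gap up to an additive term that depends only on the dimension.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For $d\ge1$, $k\ge21$ and $(\log k)^{2d}\le t\le k$, both $\Gamma=\Gamma_{\rm tree}$ and $\Gamma=\Gamma_{\rm forest}$ satisfy*
$$
\Big|\,\Gamma-d\log\frac{\log k}{\log t}\,\Big|\le C\,d\log(2d).
$$

At smaller budgets, trees and forests behave differently.

**Theorem 3.2.** *Fix $d$, let $k$ be sufficiently large, and let $1\le t\le(\log k)^{2d}$. Implied constants depend only on $d$.*

*(a) If $t\ge5^d$, then $(d-o(1))\log\log k\le\Gamma_{\rm forest}\le(2d+o(1))\log\log k$.*

*(b) If $d=1$ and $t\ge4$, then $\Gamma_{\rm tree}\asymp\log\log k$.*

*(c) If $d\ge2$, then*
$$
\log\log k+\frac{\log k}{t^{1/\lfloor d/2\rfloor}}\ \lesssim\ \Gamma_{\rm tree}\ \lesssim\ \log\log k+\frac{\log k}{t^{1/(d-1)}} .
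$$

The bounds in (c) match for $d=2$, and they match for every $d$ when $t$ is constant. Closing the gap entirely takes far more leaves.

**Theorem 3.3.** *If $K\ge k^{d+1}$, both gaps are zero. If $k\ge3d+3$ and $1\le K\le\frac12\big(\frac{k}{6d+6}\big)^{d+1}$, both are at least $24^{-d}/36$.*

The lower bounds in Theorems 3.1 and 3.3 must rule out that normalization repairs a poor estimator. For this we prove a converse to (1), which holds for any number of leaves and trees.

**Proposition 3.4.** *If the coordinates of $X$ are independent, every forest satisfies*
$$
\mathcal L(F)-\mathcal L(\bar F)\le d\log(22d)\qquad\text{and}\qquad \mathbb E\,s_F(X)^2\le6^d .
$$

*Proof.* App. A proves Lemma 2.1 and Proposition 3.4. App. B proves the upper bounds in the three theorems, and App. C proves the lower bounds. ∎

All upper bounds are proved for the surrogate itself. By (1), any $K$-leaf tree that minimizes the surrogate inherits the bounds on $\Gamma_{\rm tree}$. Taking $\mathbb P$ to be the empirical measure gives the same guarantees for training log-loss. Refinements leave outcome sides unchanged, so the guarantees persist when both classes obey a minimum outcome-volume constraint.

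The ratio $\log k/\log t$ is familiar from storage trade-offs in range searching [11] and indexability [12]. Those lower bounds count operations or block accesses, whereas ours concern expected log-loss and are proved directly. Geometrically separated weights, which turn a weighted draw into a maximum, appear in the range-sampling work of Afshani and Phillips [13]. So does the separate treatment of polynomially small weights, which we use in Lemma B.2. Proposition 3.4 adapts the coordinate-by-coordinate argument for Solyanik estimates of the strong maximal operator [14, 15].

## 4 Hard Distributions

Three constructions answer three questions.

1. Why can no forest improve on the range refinement in Theorem 3.1?
2. Why does a single tree fail at a linear budget?
3. Why does a small gap require $k^{d+1}$ leaves?

Each construction draws a label $J$ from a finite set, which we identify with an initial segment of the positive integers. Then $Y$ is uniform on the *spike* $S_J=(J-1,J-1+\tau]$, where $\tau\le1/2$. The outcome space is the union of the intervals $(j-1,j]$ over all labels $j$. We write $f$ for the conditional density of $Y$ given $X$.

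**Nested intervals.** Fix integers $b\ge D\ge1$ and $\kappa\ge1$. The level-1 interval is $(0,1]$. Divide each level-$\ell$ interval $I$ into $b$ equal parts. The first fraction $1/(D-\ell+1)$ of each part goes to the *core* $E_I$. If $\ell<D$, the rest of each part is a level-$(\ell+1)$ interval.

There are $b^{\ell-1}$ intervals of level $\ell$, with total length $(D-\ell+1)/D$. Each has a core of length $1/(Db^{\ell-1})$, and the cores of all levels partition $(0,1]$.

For each tuple $(I_1,\dots,I_d)$ of intervals, with levels $\ell_1,\dots,\ell_d$, create $\kappa\prod_ib^{D-\ell_i}$ labels. Each such label $j$ has box $R_j=\prod_iI_i$ and core $E_j=\prod_iE_{I_i}$. Let $X$ be uniform on $(0,1]^d$, let $J$ be uniform among the labels whose core contains $X$, and take $\tau=D^{-d}/2$. There are $n=\kappa(Db^{D-1})^d$ labels, each of probability $1/n$. Given $J=j$, the covariate is uniform on $E_j$.

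A normalized tree needs only the box $R_j$, because heavier labels suppress $j$ outside its core. Counts must resolve the core itself.

**Range queries.** Let $d\ge2$ and $p=\lfloor d/2\rfloor$, and fix integers $m,T\ge2$. The ordinary labels are the $n=m^{p(T-1)}$ points $j\in\{1,\dots,m^{T-1}\}^p$. For $\sigma\in\{0,\dots,T-1\}^p$, let $[u_i,v_i]$ be the aligned range of $m^{\sigma_i}$ consecutive integers that contains $j_i$. Put $x(j,\sigma)=(u_1,v_1,\dots,u_p,v_p)$, padded with a zero if $d$ is odd.

Draw $j$ and $\sigma$ independently and uniformly, and set $X=x(j,\sigma)$. Independently, let $J$ be $j$ or an additional *null label*, each with probability $1/2$. Take $\tau=1/(4mn)$.

Here each label matters equally at $T^p$ scales, and one leaf can serve only one of them.

**Lattice.** Let $H$ be the union of the left halves of $n$ equal parts of $(0,1]$. Let $X$ be uniform on $(0,1]^d$, and take $\tau=1/2$. If $X\in H^d$, then $J$ is uniform on $\{1,\dots,n\}$. Otherwise $J=n+i$, where $i$ is the largest index with $X_i\notin H$.

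The support of this distribution has $n^{d+1}$ components in the first $n$ spikes, yet a normalized tree describes it with $O(dn)$ leaves.

## 5 Conclusion

We measured the cost of fitting a Partition Tree by counts instead of by conditional likelihood. A polylogarithmic increase in the number of leaves brings the worst-case cost down to $(d+o(1))\log\log k$, and this is optimal. At a linear budget with $d\ge2$, averaging reduces the cost from order $\log k$ to order $\log\log k$. This benefit of forests concerns approximation alone and involves no variance reduction.

### Limitations and further work

The upper bounds concern the best tree or forest, and we do not show that greedy growth or bagging finds it. The lower bounds use population counts and deliberately irregular distributions, so they do not predict typical performance. They also rely on threshold splits of a real outcome, and the gap may be smaller for one categorical outcome with subset splits. The leading constants in Theorem 3.2, and the exponent of $t$ in part (c) for $d\ge3$, remain open.

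# Appendix

## A Estimator and Objective

### A.1 Proof of Lemma 2.1

Let $g$ equal $g_B=h_B/\min_{B_X}s_h$ on each leaf $B$ of $\pi'$. Then $g\ge q$ and $s_g\le\omega(\pi')$ everywhere. By Jensen's inequality,
$$
\mathcal L(f_{\pi'})-\mathcal L(g)=\sum_{B:\,\mathbb P(B)>0}\mathbb P(B)\log\frac{g_B\,\nu(B)}{\mathbb P(B)}\le\log\int g\,d\nu\le\log\omega(\pi').
$$
Finally, $\mathcal L(g)\le\mathcal L(q)$. ∎

### A.2 Proof of Proposition 3.4

The normalizer of a forest is the average of the normalizers of its trees. By convexity of $-\log s$ and of $s^2$, it suffices to treat one tree $\pi$, with normalizer $s$.

Write each $X_i$ as a monotone function of an independent uniform variable. Boxes pull back to boxes, so we may assume that $X$ is uniform on the unit cube. We intersect all boxes with the cube and discard null ones. For bounded $g\ge0$,
$$
\mathbb E[g(X)s(X)]=\sum_{A\in\pi}\mathbb P(A)\,\frac1{|A_X|}\int_{A_X}g .\tag{2}
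$$

**Step 1: Trimming a set.** Let $V_0$ be a measurable subset of the cube, and let $\alpha>0$. We define $V_i\subseteq V_{i-1}$ for $i=1,\dots,d$. On each line parallel to axis $i$, call the $i$th side of a leaf *sparse* if $V_{i-1}$ fills less than a fraction $\alpha$ of it on that line. Obtain $V_i$ by removing the points that lie in a sparse side.

A finite family of intervals has a subfamily with the same union that covers each point at most twice. Such a subfamily of sparse sides has total length at most $2$. Hence we remove length at most $2\alpha$ on each line, and Fubini's theorem gives $|V_d|\ge|V_0|-2d\alpha$.

Now let $A_X=U_1\times\dots\times U_d$. We claim that for $x\in V_i\cap A_X$, the set $V_0$ fills at least a fraction $\alpha^i$ of $U_1\times\dots\times U_i\times\{(x_{i+1},\dots,x_d)\}$. The case $i=0$ is trivial. For $i\ge1$, at least a fraction $\alpha$ of the points obtained by moving $x_i$ within $U_i$ lie in $V_{i-1}$, and induction applies to each of them. In particular, $V_0$ fills at least a fraction $\alpha^d$ of every $A_X$ that meets $V_d$.

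**Step 2: Lower tail.** Take $V_0=\{s\le\epsilon\}$, suppose that $|V_0|>0$, and put $\alpha=|V_0|/(4d)$. Applying (2) to $g=\mathbf 1_{V_0}$ gives
$$
\epsilon|V_0|\ge\alpha^d|V_d|\ge\alpha^d|V_0|/2 .
$$
Thus $\mathbb P(s(X)\le\epsilon)\le4d(2\epsilon)^{1/d}$, and
$$
-\mathbb E\log s(X)\le\int_0^\infty\min\{1,\,4d\,2^{1/d}e^{-u/d}\}\,du=d\log(4ed)+\log2\le d\log(22d).
$$

**Step 3: Second moment.** The uncentered Hardy–Littlewood maximal operator has norm $1+\sqrt2$ on $L^2(\mathbb R)$ [16]. Let $\mathcal M_i$ denote its action along axis $i$, and extend $s$ by zero outside the cube. The average of $s$ over a box containing $x$ is at most $\mathcal M_1\cdots\mathcal M_ds(x)$. So (2) with $g=s$ gives
$$
\|s\|_2^2\le\mathbb E\,\mathcal M_1\cdots\mathcal M_ds(X)\le(1+\sqrt2)^d\|s\|_2 .
$$
Since $s$ is bounded and $(1+\sqrt2)^2<6$, we obtain $\|s\|_2^2\le6^d$. ∎

## B Tree Construction and Upper Bounds

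### B.1 Range refinement and level forest

Call a union of consecutive sibling blocks a *run*. Let $I$ be an interval made of atoms. At each level, at most two blocks meet $I$ without being contained in it. So at each level below $r$, the maximal blocks of $I$ form at most two runs, each with at most $b-1$ blocks. Therefore $I$ is a disjoint union of at most $2br$ blocks, and also of at most $2r$ runs. Each point lies in $r+1$ blocks and in at most $rb^2$ runs.

**Proposition B.1.** *The range refinement has at most $(2br)^dk$ leaves and overlap at most $(r+1)^d$. The level forest $F$ has at most $5^dk$ leaves per tree and satisfies $\mathcal L(F)\le\mathcal L(q)+2d\log(\lceil\log_2k\rceil+1)$.*

*Proof.* Let $\pi'$ be the range refinement. Its size follows from the block count above. Group its leaves by their covariate side $U$, which is a product of blocks. The leaves in one group come from distinct leaves of $\pi$ whose covariate sides contain $U$. Their total weight is therefore at most $\min_Us_h$, so the group contributes at most $1$ to the overlap. Each point lies in $(r+1)^d$ products of blocks.

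For $b=2$, a side has at most two maximal blocks of each level. Hence $\pi_\ell$ cuts it into at most five pieces. Every leaf of $\pi'$ is a leaf of some $\pi_\ell$, and the count value of a leaf depends only on that leaf. Thus $F\ge f_{\pi'}/(r+1)^d$, and Lemma 2.1 finishes the proof. ∎

### B.2 Refinements with fewer leaves

Put $\lambda_k=2(\lceil\log_2k\rceil+1)(2+\log k)$.

**Lemma B.2.** *Consider at most $k$ intervals with positive weights, on a line divided into at most $k$ atoms. Suppose that each interval is a union of atoms, and let $S$ be the weighted sum of their indicators. Then each interval can be cut into at most four pieces $B$, which inherit its weight $w_B$, so that $\sum_{B\ni x}w_B/\min_BS\le\lambda_k$ for all $x$.*

*Proof.* Use binary blocks. Cut each interval with more than one atom where the smallest block containing it divides into its two children. This yields a suffix of one block and a prefix of another. A single atom counts as a prefix of itself. Group the resulting intervals by block and by type, prefix or suffix. Each point is covered by at most $2(\lceil\log_2k\rceil+1)$ groups, so it suffices to bound the contribution of one group by $2+\log k$.

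A group is a chain $J_1\supseteq J_2\supseteq\cdots$ of at most $k$ intervals with a common endpoint. Let $w_i$ be their weights and $W_i=w_1+\dots+w_i$, so that $S\ge W_i$ on $J_i$. Let $i^*$ be the least index with $W_{i^*}\ge kW_i$. Cut $J_i$ into the inner piece $J_{i^*}$ and the outer piece $J_i\setminus J_{i^*}$. If there is no such index, all of $J_i$ is the outer piece.

Each inner piece contributes at most $1/k$, for a total of at most $1$. Now suppose that $x$ lies in some outer piece. Let $i_0$ be the least index whose outer piece contains $x$, and let $i_1$ be the largest index with $x\in J_{i_1}$. Then $W_{i_1}<kW_{i_0}$, so the outer pieces contribute at most
$$
\sum_{i=i_0}^{i_1}\frac{w_i}{W_i}\le1+\log\frac{W_{i_1}}{W_{i_0}}\le1+\log k.\qquad∎
$$

**Proposition B.3.** *For every $b\ge2$, some refinement has at most $4(2r)^{d-1}k$ leaves and overlap at most $(rb^2)^{d-1}\lambda_k$.*

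*Proof.* Cut the first $d-1$ sides of each $A_X$ into runs. Group the pieces by their product $U$ of runs. Each group comes from distinct leaves of $\pi$. Apply Lemma B.2 to the last sides of its members, and note that $S(x_d)\le s_h(x)$ on $U\times\mathbb R$. Each point lies over at most $(rb^2)^{d-1}$ products $U$. ∎

### B.3 Proofs of the upper bounds

We combine (1) with Lemma 2.1. The trivial refinement $\pi'=\pi$ has overlap at most $k$, so $\Gamma_{\rm tree}\le\log k$ whenever $t\ge1$.

**Theorem 3.1.** The trivial bound covers $\log k<64$. Otherwise put $u=t^{1/d}\ge(\log k)^2$ and $b=\lfloor\sqrt u/4\rfloor$, so that $b\ge u^{1/4}$. Then $r\le2\log k\le2\sqrt u$, which gives $(2br)^d\le t$. Since $t\le k$,
$$
r+1\le\frac{4d\log k}{\log t}+2\le\frac{6d\log k}{\log t}.
$$
Proposition B.1 now gives $\Gamma_{\rm tree}\le d\log(\log k/\log t)+d\log(6d)$.

**Theorem 3.2.** Part (a) follows from the level forest, and part (b) from Proposition B.3 with $d=1$. For part (c), the trivial bound covers $t<5^d$. Otherwise take
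$$
\rho=\min\big\{\lfloor\tfrac12(t/4)^{1/(d-1)}\rfloor,\ \lceil\log k\rceil\big\}\ge1,\qquad b=\lceil k^{1/\rho}\rceil .
$$
Then $r\le\rho$. The refinement of Proposition B.3 has at most $tk$ leaves, and
$$
\log\omega\le(d-1)\Big(\log\rho+\frac{2\log k}{\rho}+2\log2\Big)+\log\lambda_k\lesssim\log\log k+\frac{\log k}{t^{1/(d-1)}} .
$$

**Theorem 3.3.** Cut every $A_X$ into products of the original atoms. This gives at most $k^{d+1}$ leaves. The function $s_h$ is constant on each of them, so the overlap is $1$. ∎

## C Lower Bound Proofs

We use two observations in all three constructions.

First, an interval that meets $a\ge2$ spikes contains $a-1$ whole gaps between them. Its length is therefore at least $1/2$, and the spikes fill at most a fraction
$$
\frac{a\tau}{a\tau+(a-1)(1-\tau)}\le\frac{2\tau}{1+\tau}\tag{3}
$$
of it.

Second, we will exhibit $\bar h_M\in\mathcal Q_k$ that converge to $f$ on its support as $M\to\infty$. These functions are constant on the cells of one finite partition of the support, so $\mathcal L(\bar h_M)\to\mathcal L(f)$. It then suffices to bound $\mathcal L(\bar F)-\mathcal L(f)$ from below. In each case the tree of $h_M$ first cuts $\mathcal Y$ into spikes and gaps, which costs two leaves per label. We set $h_M=1$ wherever no value is specified.

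### C.1 Nested intervals

**Proposition C.1.** *For $k\ge3$, $t\ge1$ and $b=\lceil(4d+4)\,t\log k\rceil$,*
$$
\Gamma_{\rm forest}\ge d\log\frac{\log k}{720\,d^2\log b}.
$$

*Proof.* **Step 1: Parameters.** Put $D=\lfloor\log k/(2d\log b)\rfloor$. If $D=0$, the claimed bound is negative. Otherwise $\log k/(4d\log b)\le D\le\log k\le b$, and
$$
(2d+2)(Db^{D-1})^d\le b^{dD+1}\le k.
$$
Take the largest $\kappa$ with $(2d+2)n\le k$. Then $n\ge k/(4d+4)$, and hence $b\ge KD/n$.

**Step 2: The normalized tree.** In spike $j$, isolate $R_j$ with at most $2d$ covariate splits. This gives at most $(2d+2)n\le k$ leaves. Put $h_M=M^{\ell_1+\dots+\ell_d}$ on $R_j\times S_j$.

If $x_i\in E_I$, the only nested intervals containing $x_i$ are $I$ and its ancestors. So among the labels whose box contains $x$, the largest exponent is attained exactly by those whose core contains $x$. Hence $\bar h_M\to f$.

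**Step 3: A test function.** Let $\phi=\prod_i(D-\ell_i+1)$ on $E_j\times S_j$, and let $\phi=0$ off these sets. The level of the core containing $X_i$ is uniform on $\{1,\dots,D\}$. Therefore $\mathbb E\log\phi=(d/D)\log D!\ge d(\log D-1)$. By Jensen's inequality, every forest satisfies
$$
\mathcal L(F)-\mathcal L(f)=\mathbb E\log\phi-\mathbb E\log\frac{\phi F}{f}\ge d(\log D-1)-\log\int\phi F\,d\nu .\tag{4}
$$

**Step 4: Bounding the integral.** For a tree $\pi$ with at most $K$ leaves,
$$
\int\phi f_\pi\,d\nu=\sum_{A:\,\mathbb P(A)>0}\mathbb P(A)\,\phi_A,
$$
where $\phi_A$ is the $\nu$-average of $\phi$ on $A$. If $A_Y$ meets at least two spikes, (3) gives $\phi_A\le2\tau D^d=1$.

Otherwise $A_Y$ meets exactly one spike $S_j$, with $R_j=\prod_iI_i$. Write $A_X\cap(0,1]^d=\prod_iU_i$, and put
$$
a_i=\frac{|E_{I_i}\cap U_i|}{|E_{I_i}|}\le1,\qquad\gamma_i=(D-\ell_i+1)\frac{|E_{I_i}\cap U_i|}{|U_i|}\le D .
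$$
Then $\mathbb P(A)\le n^{-1}\prod_ia_i$ and $\phi_A\le\prod_i\gamma_i$.

The core $E_{I_i}$ consists of $b$ periods of a periodic set with period $|I_i|/b$ and density $1/(D-\ell_i+1)$. If $U_i$ is at least one period long, then $\gamma_i\le2$. If it is shorter, then $a_i\le1/b$, so $a_i\gamma_i\le D/b\le1$. Hence every leaf satisfies either $\phi_A\le2^d$ or $\mathbb P(A)\phi_A\le2^{d-1}D/(nb)$. Summing over leaves,
$$
\int\phi f_\pi\,d\nu\le2^d+2^{d-1}\frac{KD}{nb}\le3^d .
$$
By linearity, the same bound holds for every $K$-leaf forest.

**Step 5: Normalization.** The covariates are independent, so (4) and Proposition 3.4 give
$$
\mathcal L(\bar F)-\mathcal L(f)\ge d\log\frac{D}{3e\cdot22d}\ge d\log\frac{D}{180d}.
$$
Substitute the lower bound on $D$ from Step 1. ∎

In Theorem 3.1 we have $t\ge9^d\ge4d+5$ and $t\ge\log k$, so $b\le t^3$. Proposition C.1 then gives
$$
\Gamma_{\rm forest}\ge d\log(\log k/\log t)-d\log(2160d^2),
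$$
which completes the proof of that theorem.

In Theorem 3.2 we have $\log b\lesssim\log\log k$, so $\Gamma_{\rm forest}\ge(d-o(1))\log\log k$. This proves the lower bounds in (a) and (b), and gives the first term of the lower bound in (c).

### C.2 Range queries

**Proposition C.2.** *Let $d\ge2$, $p=\lfloor d/2\rfloor$, $c=4+2p+2^p$, $k\ge c$ and $t\ge1$. With $T=\lceil(2ect)^{1/p}\rceil$,*
$$
\Gamma_{\rm tree}\ge\frac{\log(k/c)}{4pT}-\frac14\log(64T^p).
$$

*Proof.* **Step 1: Parameters.** Put $m=\lfloor(k/c)^{1/(p(T-1))}\rfloor$, so that $\log(m+1)\ge\log(k/c)/(pT)$. If $m<pT$, the claimed bound is negative, because $pT\le T^p$. Otherwise
$$
n\le k/c\le n(1+1/m)^{pT}\le en,
$$
and hence $T^p\ge2K/n$.

Write $|\sigma|=\sum_i\sigma_i$. The point $x(j,\sigma)$ has $\mathbb P_X$-mass $m^{|\sigma|}/(nT^p)$. At this point,
$$
f=\frac1{2\tau m^{|\sigma|}}\ge2m\quad\text{on }S_j .
$$

**Step 2: The normalized tree.** In an ordinary spike $j$, isolate the box $\{u_i\le j_i\le v_i\text{ for all }i\}$ with $2p$ splits, and give it the value $M$. The support of $X$ has $\sum_\sigma nm^{-|\sigma|}\le2^pn$ points. In the null spike, give each of them its own leaf, with value $Mm^{|\sigma|}$. The tree has at most $2(n+1)+2pn+2^pn\le k$ leaves, and $\bar h_M\to f$.

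**Step 3: The normalizer is at least $1/2$.** Let $S_*$ be the null spike. The null label is independent of $X$, so
$$
\mathbb P(A)\ge\mathbb P_X(A_X)\,\mathbb P(Y\in A_Y\cap S_*).
$$
For each support point $x$, the outcome sides of the leaves with $x\in A_X$ partition $\mathcal Y$. Summing over them gives $s_{f_\pi}(x)\ge1/2$, so $\bar f_\pi\le2f_\pi$.

**Step 4: Each leaf serves one scale.** Let $|\pi|\le K$. Let $G$ be the set of points in the support of $\mathbb P$ that have an ordinary label and satisfy $f_\pi\le(T^p/m)f$.

If $A_Y$ meets at least two spikes, then $f_\pi\le1/\mu(A_Y)\le2$ on $A$. All ordinary support points of such a leaf lie in $G$.

Now suppose that $\mathbb P(A)>0$ and that $A_Y$ meets only the ordinary spike $S_j$. Let $\Sigma=\{\sigma:x(j,\sigma)\in A_X\}$. Since $A_X$ is a box, $\Sigma$ is closed under coordinatewise maxima, so it has a greatest element $\sigma^*$. We have
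$$
\mathbb P(A)\le\frac{|\Sigma|\,\mu(A_Y)}{2nT^p\tau},\qquad\mathbb P_X(A_X)\ge\frac{m^{|\sigma^*|}}{nT^p},
$$
and so $f_\pi\le T^p/(2\tau m^{|\sigma^*|})$ on $A$. Every other $\sigma\in\Sigma$ has $|\sigma|\le|\sigma^*|-1$, so the corresponding points lie in $G$. The remaining part of the leaf has mass at most $1/(2nT^p)$. Therefore
$$
\mathbb P(G)\ge\frac12-\frac K{2nT^p}\ge\frac14 .
$$

**Step 5: Conclusion.** The probability measure $\mathbb Q$ with $\nu$-density $\bar f_\pi$ satisfies $\mathbb Q(G)\le2T^p/m$. The data-processing inequality for the event $G$ gives
$$
\mathcal L(\bar f_\pi)-\mathcal L(f)=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(G)\log\frac1{\mathbb Q(G)}-\log2\ge\frac14\log\frac m{2T^p}-\log2 .
$$
Finally, $\log m\ge\log(k/c)/(pT)-\log2$. ∎

For $t\le(\log k)^{2d}$, Proposition C.2 shows that $\log k/t^{1/p}\lesssim\Gamma_{\rm tree}+\log\log k$. We already know that $\log\log k\lesssim\Gamma_{\rm tree}$. This completes the proof of Theorem 3.2.

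### C.3 Lattice

We prove the lower bound in Theorem 3.3. Take $n=\lfloor k/(3d+3)\rfloor\ge k/(6d+6)$, so that $K\le n^{d+1}/2$.

**Step 1: The normalized tree.** Put $h_M=M$ on the first $n$ spikes. In spike $n+i$, cut axis $i$ into $2n$ intervals, and put $h_M=M^{1+i}$ where $x_i\notin H$. The tree has $2(n+d)+d(2n-1)\le k$ leaves, and $\bar h_M\to f$.

**Step 2: Counts leak mass.** Let $O=\{f=0\}$, and let $|\pi|\le K$. The leaves that meet one of the first $n$ spikes have total $\mathbb P$-mass at least $2^{-d}$. Consider such a leaf $A$, with its covariate sides intersected with $(0,1]$. There are three cases.

- If $A_Y$ meets at least two spikes, (3) gives $\nu(A\cap O)\ge\nu(A)/3$.
- Suppose that $A_Y$ meets one spike and some covariate side has length at least $1/n$. Then $H$ fills at most $2/3$ of that side. Indeed, a rescaled form of (3) applies if the side meets two components of $H$, and the fraction is at most $1/2$ otherwise. Again $\nu(A\cap O)\ge\nu(A)/3$.
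- In the remaining case, $\mathbb P(A)\le(2n)^{-d}/n$.

The leaves in the last case have total mass at most $2^{-d-1}$. Hence $\int_Of_\pi\,d\nu\ge2^{-d}/6$. By linearity, the same bound holds for every $K$-leaf forest $F$.

**Step 3: Normalization.** By the Cauchy–Schwarz inequality and Proposition 3.4,
$$
\frac{4^{-d}}{36}\le\Big(\int_OF\,d\nu\Big)^2\le\int_O\bar F\,d\nu\cdot\int F\,s_F\,d\nu\le6^d\int_O\bar F\,d\nu .
$$
Jensen's inequality now gives
$$
\mathcal L(\bar F)-\mathcal L(f)\ge-\log\Big(1-\int_O\bar F\,d\nu\Big)\ge\frac{24^{-d}}{36}.\qquad∎
$$
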